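\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition*}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp moment conditions and local statistics\\ for large random Helson matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
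\maketitle

\begin{abstract}
Let $H_n$ be the $n\times n$ Helson matrix generated by independent copies of a real random variable $X$. Qiu and Zhen proved the almost sure semi-circular law for $H_n/\sqrt n$ when $\Var(X)=1$ and $X\in L^{2+\varepsilon}$. We show that this law holds if and only if $\Var(X)=1$.

For centered $X$ of variance one we also find the exact conditions at the spectral edge. Put $\ell(s)=(\log s)^{c_0}(\log\log s)^{3/2}$ for large $s$, where $c_0=0.086\ldots$ is the multiplication table constant. The Tracy--Widom law holds if and only if $s^4\PP(|X|>s)=o(\ell(s))$, and $\|H_n\|/\sqrt n\to2$ almost surely if and only if $\E[X^4/\ell(|X|)]<\infty$. Both conditions are strictly weaker than those for Wigner matrices. Under the hypothesis of Qiu and Zhen, we further prove the semi-circular law in the bulk on every scale $n^{-1+\tau}$, and the convergence of the bulk correlation functions to those of the GOE.
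\end{abstract}

\section{Introduction}

A Helson matrix is a matrix whose $(i,j)$ entry depends only on the product of $i$ and $j$. Such matrices represent Hankel forms on the Hardy space of Dirichlet series \cite{Helson}. When the generating sequence is random, the dependence between the entries is governed by the multiplication table.

Random additive Hankel matrices have a limiting spectral measure with unbounded support \cite{BDJ}. Patterns with few repetitions lead instead to the semi-circular law \cite{SSB}. Qiu and Zhen \cite{QZ} proved that random Helson matrices obey this law almost surely if the entries have a moment of order $2+\varepsilon$. They left open whether a second moment is enough.

Much more is known for Wigner matrices. Their rescaled norm converges almost surely exactly when the fourth moment is finite \cite{BY}, and the Tracy--Widom law holds exactly when $s^4\PP(|X|>s)\to0$ \cite{LY}. A moment of order $2+\varepsilon$ suffices for the local law and for universality in the bulk \cite{Agg}.

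For correlated entries with all moments finite, universality was proved in \cite{Che,EKS,AEKS} under a lower bound on the covariance of the entries, often called fullness. A Helson matrix violates it, since for instance its $(1,6)$ and $(2,3)$ entries coincide. The inequalities of \cite{BBH,BH} give the first order of the norm of a Helson matrix with bounded centered entries, but not its limit law. We know of no published result on the local statistics of this model, or on its sharp moment conditions.

\subsection{Statement of the main results}

Let $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ be the eigenvalues of a real symmetric matrix $A$, and let $\widehat\mu(A)=\frac1n\sum_j\delta_{\lambda_j(A)}$. The semi-circular law $\gamma_{sc}$ has density $\rho_{sc}(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Given independent copies $X_1,X_2,\dots$ of a real random variable $X$, put
\[
H_n=[X_{i\cdot j}]_{1\le i,j\le n}.
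\]
The first result answers the question left open in \cite{QZ}.

\begin{theorem}\label{thm-global}
The measures $\widehat\mu(H_n/\sqrt n)$ converge weakly to $\gamma_{sc}$ almost surely if and only if $X$ has finite variance equal to $1$.
\end{theorem}

Our main result concerns the edge. Put $c_0=1-\frac{1+\log\log2}{\log2}$ and
\[
\ell(s)=(\log s)^{c_0}(\log\log s)^{3/2}\quad(s\ge16),\qquad \ell(s)=\ell(16)\quad(0\le s<16).
\]

\begin{theorem}\label{thm-edge}
Assume $\E X=0$ and $\E X^2=1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $s^4\,\PP(|X|>s)=o(\ell(s))$ as $s\to\infty$;
\item[(ii)] $\lambda_1(H_n/\sqrt n)\to2$ in probability;
\item[(iii)] for every $r$, the vector $\big(n^{2/3}(\lambda_j(H_n/\sqrt n)-2)\big)_{j\le r}$ has the same limit in law as for the GOE. In particular, its first coordinate has the Tracy--Widom limit.
\end{enumerate}
Moreover, if $\E[X^4/\ell(|X|)]<\infty$, then $\|H_n\|/\sqrt n\to2$ almost surely. If this expectation is infinite, then $\limsup_n\|H_n\|/\sqrt n=\infty$ almost surely.
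\end{theorem}

The third result has the same hypothesis as \cite[Theorem 1.1]{QZ} and a stronger conclusion. For $O\in C_c(\R^r)$ write
\[
N_O(A;E,\rho)=\sum_{i_1,\dots,i_r\ \mathrm{distinct}}O\big(n\rho(\lambda_{i_1}(A)-E),\dots,n\rho(\lambda_{i_r}(A)-E)\big).
\]
Let $p_r^{\rm GOE}$ be the limiting bulk $r$-point correlation function of the GOE, at unit density.

\begin{theorem}\label{thm-bulk}
Assume $\Var(X)=1$ and $\E|X|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Fix $\kappa,\tau\in(0,1)$. Almost surely, $\widehat\mu(H_n/\sqrt n)(\mathcal J)/\gamma_{sc}(\mathcal J)\to1$ uniformly over the intervals $\mathcal J\subset[-2+\kappa,2-\kappa]$ of length at least $n^{-1+\tau}$.
\item[(b)] For every $E\in(-2,2)$, $r\ge1$ and $O\in C_c(\R^r)$,
\[
\lim_{n\to\infty}\E\,N_O\big(H_n/\sqrt n;E,\rho_{sc}(E)\big)=\int_{\R^r}O\,p_r^{\rm GOE}.
\]
\end{enumerate}
\end{theorem}

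The proofs apply to other patterns. For a map $S:\mathbb N^2\to I$ and independent copies $(X_k)_{k\in I}$ of $X$, put
\[
H_n^S=[X_{S(i,j)}]_{i,j\le n},\qquad I_n=S([n]^2),\qquad S_k^{(n)}=S^{-1}(k)\cap[n]^2,
\]
where $[n]=\{1,\dots,n\}$. The first three of the following conditions are those of \cite{QZ}.
\begin{enumerate}
\item[(C1)] $S$ is symmetric.
\item[(C2)] $S(\cdot,y)$ is injective for every $y$.
\item[(C3)] $\sum_k|S_k^{(n)}|^2=o(n^3)$.
\item[(C4)] $\max_k|S_k^{(n)}|=n^{o(1)}$.
\item[(C5)] There is $\theta\in(0,1)$ such that $|S(a,[n])\cap S(b,[n])|\le\theta n$ for all large $n$ and all distinct $a,b\in[n]$.
\end{enumerate}

\begin{theorem}\label{thm-gen}
Let $S$ satisfy {\rm(C1)} and {\rm(C2)}.
\begin{enumerate}
\item[(a)] Under {\rm(C3)}, Theorem~\ref{thm-global} holds for $H_n^S$.
\item[(b)] Under {\rm(C4)} and {\rm(C5)}, if $\E X=0$, $\E X^2=1$ and $|I_n|\,\PP(|X|>\sqrt n/3)\to0$, then statement (iii) of Theorem~\ref{thm-edge} holds for $H_n^S$.
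\item[(c)] Under {\rm(C4)} and {\rm(C5)}, Theorem~\ref{thm-bulk} holds for $H_n^S$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the proofs}

Theorem~\ref{thm-gen}(a) is deduced from the bounded case in \cite{QZ} by truncation and resampling. The other results take four steps.
\begin{itemize}
\item {\bf Step 1. Freezing the large entries (\S\ref{sec-cond}).} As in \cite{LY,Agg}, we condition on the large entries. They form a deterministic matrix with small diagonal blocks.
\item {\bf Step 2. A local law (Proposition~\ref{prop-local}).} We use the cumulant method of \cite{HKR,EKS} and the monotonicity argument of \cite{BKY}. The mean is removed by averaging over rows, in the spirit of \cite{HKM}. Stability comes from (C5).
\item {\bf Step 3. Cancellation (Proposition~\ref{prop-odd}).} A product of resolvent entries in which some index occurs an odd number of times has a very small expectation. For Wigner matrices this is the unmatched index expansion of Schnelli and Xu \cite{SX}. Repeated entries create new terms as large as the original one, and we absorb them by a maximum principle (Lemma~\ref{lem-max}).
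\item {\bf Step 4. Comparison with the GOE (\S\ref{sec-edge}, \S\ref{sec-bulk}).} The covariances of $H_n^S/\sqrt n$ and the GOE differ at the nontrivial solutions of $S(a,b)=S(c,d)$. Step 3 controls the contribution of these solutions. At the edge we interpolate all the way to the GOE. In the bulk we interpolate for a short time and apply \cite{LSY}. There we bound sums of eigenvector entries through $\im G$, an idea used in \cite{CES}.
\end{itemize}

\subsection{Discussion on some assumptions}

\begin{itemize}
\item {\bf 1. The function $\ell$.} The matrix $H_n$ contains only about $n^2/\ell(n)$ independent variables, so large values are rarer than in a Wigner matrix. For example, let $X$ be centered of variance one with $\PP(|X|>s)\asymp s^{-4}$. Then the Tracy--Widom law holds for $H_n$ and fails for the Wigner matrix. If the tail is of order $s^{-4}/\log s$, then $\E X^4=\infty$, and yet $\|H_n\|/\sqrt n\to2$ almost surely.
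\item {\bf 2. Condition (C5).} It cannot be omitted from Theorem~\ref{thm-gen}(b); see \S\ref{sec-ex}.
\item {\bf 3. The exponent $2+\varepsilon$.} In Theorem~\ref{thm-bulk} it keeps the blocks of Step 1 small. We do not claim that it is necessary.
\end{itemize}

\section{Preliminaries}

For a matrix $Z$, we write $\|Z\|$ for the operator norm, $|Z|_\infty=\max_{a,b}|Z_{ab}|$, and $\|Z\|_{\rm row}=\max_a\sum_b|Z_{ab}|$. The notation $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, means that $\PP(|\xi|>n^\epsilon\zeta)\le n^{-N}$ for all fixed $\epsilon,N>0$ and all large $n$. Such bounds are uniform in indices and spectral parameters. They pass to expectations when $\zeta\ge n^{-C}$ is deterministic and $\E|\xi|^2\le n^C$, and we use this without comment.

\subsection{Spectral measures}

We use the standard inequalities (see \cite[\S2]{QZ})
\begin{equation}\label{HW}
d_{BL}(\widehat\mu(A),\widehat\mu(A'))^2\le\frac{\Tr(A-A')^2}n,\qquad
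\sup_x\big|(\widehat\mu(A)-\widehat\mu(A'))(-\infty,x]\big|\le\frac{\operatorname{rank}(A-A')}n,
\end{equation}
where $d_{BL}$ is the bounded Lipschitz metric.

\begin{theorem}[{\cite[Theorem 1.2]{QZ}}]\label{thm-QZ}
If $S$ satisfies {\rm(C1)--(C3)} and $X$ is bounded with variance $1$, then $\widehat\mu(H_n^S/\sqrt n)\to\gamma_{sc}$ weakly, almost surely.
\end{theorem}

\subsection{The multiplication table}

An integer $k$ has $k^{o(1)}$ divisors. By Ford's theorem \cite[Corollary 3]{Ford},
\begin{equation}\label{ford}
\#\{ij:i,j\in[n]\}\asymp n^2/\ell(n).
\end{equation}

\subsection{Resolvents}

Let $G(z)=(A-z)^{-1}$ with $z=E+i\eta$ and $\eta>0$. The Ward identity is $\sum_c|G_{cb}|^2=\im G_{bb}/\eta$. It gives $|\partial_\eta G|_\infty\le|G|_\infty/\eta$, and hence
\begin{equation}\label{mono}
\eta\mapsto\eta\,|G(E+i\eta)|_\infty\ \text{ is nondecreasing}.
\end{equation}
The function $m(z)=\int(x-z)^{-1}\gamma_{sc}(dx)$ satisfies $z+m=-1/m$, $|m|\le1$, and $m=-1+O(|z-2|^{1/2})$ near $2$. For $0<\eta\le10$, the quantity $\im m$ is bounded below on $|E|\le2-\kappa$, and
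\begin{equation}\label{mfact}
|m-1/m|\le C(\im m+n^{-1/4})\qquad\text{for }|E|\le2+n^{-1/2};
\end{equation}
see \cite[Lemma 6.2]{EY}.

By the Helffer--Sj\"ostrand formula \cite[Chapter 8]{DS}, each $\varphi\in C_c^\infty(\R)$ has a compactly supported complex measure $\nu_\varphi$ on $\mathbb C$ such that
\begin{equation}\label{HS}
\varphi(x)=\int\frac{\nu_\varphi(dw)}{x-w},\qquad\nu_\varphi(\mathbb C)=0,\qquad\int|\im w|^{-N}|\nu_\varphi|(dw)<\infty\ \text{ for all }N.
\end{equation}
Its density is $\pi^{-1}\bar\partial\widetilde\varphi$, where $\widetilde\varphi$ is a compactly supported almost analytic extension of $\varphi$.

\subsection{Cumulant expansion}

Let $h$ be centered with $|h|\le a$, and let $F$ be smooth. Then
\begin{equation}\label{cum}
\E[hF(h)]=\sum_{l=1}^{l_*}\frac{\cum_{l+1}(h)}{l!}\,\E F^{(l)}(h)+O\Big(\E|h|^{l_*+2}\sup_{|x|\le a}|F^{(l_*+1)}(x)|\Big).
\end{equation}
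Indeed, the formula is exact for polynomials of degree at most $l_*$, and Taylor's theorem gives the error. For Gaussian $h$ the first term alone is exact.

\subsection{Small Gaussian perturbations}

The following is a case of \cite[Theorem 2.2]{LSY}, after a shift and a diagonalization.

\begin{theorem}\label{thm-LSY}
Fix $0<\tau_1<\tau_2<1/2$ and let $t\asymp n^{-1+\tau_2}$. Let $V=V_n$ be deterministic real symmetric matrices with $\|V\|\le n^C$, and put $m_V(z)=\frac1n\Tr(V-z)^{-1}$. Assume that
\[
C^{-1}\le\im m_V(x+i\eta)\le C\qquad\text{for }|x-E_n|\le n^{-1/10},\ \ n^{-1+\tau_1}\le\eta\le10.
\]
Let $m_t(z)$ be the unique solution of $m_t=m_V(z+tm_t)$ in the upper half-plane, and put $\rho_t=\pi^{-1}\im m_t(E_n+i0)$. Let $W_0$ be a GOE matrix with off-diagonal variance $1/n$. Then $\E N_O(V+\sqrt tW_0;E_n,\rho_t)\to\int O\,p_r^{\rm GOE}$ for every $O\in C_c^\infty(\R^r)$.
\end{theorem}

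Since this holds along every sequence $V_n$, it holds uniformly in $V$ for fixed constants.

\section{Some resolvent estimates for patterned matrices}

In this section $S$ satisfies (C1), (C2), (C4) and (C5), and $n$ is large.

\subsection{Admissible matrices}

Put $K=\max(2,\max_k|S_k^{(n)}|)=n^{o(1)}$. For $k\in I_n$, let $P_k$ be the $0$--$1$ matrix with support $S_k^{(n)}$, and let $V_k$ be the set of its nonzero rows. The matrix $P_k$ is symmetric and has at most one $1$ in each row. Thus any two sets $\{e,f\}$ with $(P_k)_{ef}=1$ are equal or disjoint. Let $J$ be the all-ones matrix, and let $W$ be a GOE matrix normalized by $\E W_{ab}^2=(1+\delta_{ab})/(n+1)$.

\begin{definition*}
Fix $\delta\in(0,1/2]$ and $C_0>0$. A matrix is $\delta$-admissible if it has the form
\[
A=A_t=B+\beta J+A^\circ,\qquad A^\circ=\sqrt{\frac{1-t}n}\sum_{k\in I_n\setminus L}Y_kP_k+\sqrt t\,W,
\]
where $t\in[0,1]$, $\beta\in\R$, $L\subset I_n$ and $B$ are deterministic, and:
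\begin{itemize}
\item $W$ and the $Y_k$ are independent, $\E Y_k=0$, $\E Y_k^2=1$ and $|Y_k|\le C_0n^{1/2-\delta}$;
\item the set $T=\bigcup_{k\in L}V_k$ has at most $n^{1-\delta}$ elements;
\item $B$ is real symmetric, supported on $T\times T$, and block diagonal for a partition of $T$ into sets of size at most $K\log n$.
\end{itemize}
\end{definition*}

All estimates below are uniform over such matrices. Put
\[
\omega=\frac{|T|+1}n,\qquad M(z)=(B-z-m(z))^{-1},\qquad\Delta=G-M.
\]
Fix $\kappa>0$. We call $z$ \emph{regular} if $|\re z|\le2-\kappa$. When $\|B\|\le1/2$ and $\beta=0$, we also call $z$ regular if $|\re z|\le2+n^{-1/2}$. For regular $z$ we have $\|M\|\le C$, and the block structure gives $\|M\|_{\rm row}\le n^{o(1)}$. Outside $T\times T$, the matrix $M$ agrees with $mI$.

Write $A^\circ=\sum_kh_kP_k$ with independent $h_k$. Here $k$ runs over $I_n\setminus L$ and over the unordered pairs $\{a,b\}$ indexing $W$, and $P_{\{a,b\}}$ has ones at $(a,b)$ and $(b,a)$. Put $v_k=\E h_k^2$ and $\partial_k=\partial/\partial h_k$. Then $\partial_kG=-GP_kG$, and
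\begin{equation}\label{mom}
|\cum_{l+1}(h_k)|+\E|h_k|^{l+1}\le C_l\,n^{-1-\delta(l-1)}\qquad(l\ge1).
\end{equation}
The covariance is described by the nonnegative weights
\[
p(a,b;c,f)=\E[A^\circ_{ac}A^\circ_{bf}]=\frac{1-t}n\one_{S(a,c)=S(b,f)\notin L}+\frac t{n+1}(\delta_{ab}\delta_{cf}+\delta_{af}\delta_{bc}).
\]
By (C2), a nonzero weight has $a=b$ if and only if $c=f$. Put $\rho(a,b)=\sum_{c,f}p(a,b;c,f)$, which is symmetric in $a,b$. From (C2), (C5) and the definition of $K$,
\begin{gather}
\sum_fp(a,b;c,f)\le\frac2n,\qquad\sum_cp(a,b;c,f)\le\frac2n,\qquad\sum_{b,f}p(a,b;c,f)\le\frac Kn,\label{p1}\\
\rho(a,b)\le\theta\ \ (a\ne b),\qquad\rho(a,a)=1\ \ (a\notin T),\qquad\sum_b\rho(a,b)\le K.\label{p2}
\end{gather}
Define
\[
\cC[Z]=\sum_kv_kP_kZP_k,\qquad D=A^\circ G+\cC[G]G,
\]
so that $\cC[Z]_{ab}=\sum_{c,f}p(a,b;c,f)Z_{cf}$.

Write $k\ni a$ if row $a$ of $P_k$ is nonzero, and let $c=c(k)$ be the column of its $1$. Each $c$ arises from at most two $k$. For a smooth function $\Psi$ of the matrix, \eqref{cum} gives
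\begin{equation}\label{expand}
\E[D_{ab}\Psi]=\sum_{k\ni a}v_k\E[G_{cb}\,\partial_k\Psi]+\sum_{l=2}^{l_*}\sum_{k\ni a}\frac{\cum_{l+1}(h_k)}{l!}\E\,\partial_k^l(G_{cb}\Psi)+\mathrm{Rem},
\end{equation}
where $|\mathrm{Rem}|\le Cn^{-\delta l_*}\max_k\E\sup|\partial_k^{l_*+1}(G_{cb}\Psi)|$. The supremum is over the \emph{modifications} of $h_k$, $k\in I_n\setminus L$, meaning its replacement by any number in $[-C_0n^{-\delta},C_0n^{-\delta}]$. By the resolvent identity, a modified resolvent $G'$ satisfies
\begin{equation}\label{modif}
|G'-G|_\infty\le2C_0Kn^{-\delta}|G|_\infty|G'|_\infty.
\end{equation}

\subsection{A local law}

Fix $0<\tau\le\min(\delta,1/4)$, and put $\Gamma=n^{\tau/100}$ and $\psi=n^{-\tau/10}$.

\begin{lemma}\label{lem-D}
If $\im z\ge n^{-1+\tau}$ and $|G|_\infty\prec\Gamma$, then $|D|_\infty\prec n^{-\tau/5}$.
\end{lemma}

\begin{proof}
Suppose $|A^\circ G|_\infty\prec\Xi$ for a deterministic $\Xi\ge1$. This is true for $\Xi=n^2$. We have $|\cC[Z]Z'|_\infty\le K|Z|_\infty|Z'|_\infty$ and
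\[
\partial_k^l(A^\circ G)=lP_k\partial_k^{l-1}G+(-1)^ll!\,A^\circ G(P_kG)^l.
\]
Therefore $|\partial_k^lD|_\infty\prec\Xi\Gamma^{3l}$ for $l\ge1$.

Put $\chi=\Xi\Gamma^3n^{-\tau/4}$ and apply \eqref{expand} with $\Psi=D_{ab}^{q-1}\overline{D_{ab}}^{\,q}$. The Ward identity gives $\frac1n\sum_c|G_{cb}|\prec\Gamma n^{-\tau/2}$. So the first sum is at most $n^{o(1)}\chi^2\E|D_{ab}|^{2q-2}$, up to $O(n^{-N})$. In a term of order $l\ge2$, suppose that $j\le l$ factors of $\Psi$ are differentiated. Since $l-1\ge(l+1)/3$, the coefficient of $|D_{ab}|^{2q-1-j}$ is
\[
\prec n^{-\delta(l-1)}\Gamma^{3l+1}\Xi^j\le(\Gamma^3n^{-\tau/4})^{l+1}\Xi^j\le\chi^{j+1}.
\]
By \eqref{modif}, $\mathrm{Rem}\prec n^{4q-\delta l_*}\Gamma^{3l_*+4}$, which is negligible for large $l_*$. Thus
\[
\E|D_{ab}|^{2q}\le n^{o(1)}\sum_{j=1}^{2q}\chi^j\,\E|D_{ab}|^{2q-j}.
\]
As $q$ is arbitrary, the inequalities of Young and Markov give $|D|_\infty\prec\chi$. Hence $|A^\circ G|_\infty\prec\Gamma^2+\Xi\Gamma^3n^{-\tau/4}$. After boundedly many repetitions we may take $\Xi=\Gamma^2$, and then $\chi=n^{-\tau/5}$.
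\end{proof}

\begin{proposition}\label{prop-local}
We have $\sup_z|\Delta(z)|_\infty\prec\psi$, where $z$ runs over the regular points with $n^{-1+\tau}\le|\im z|\le n$. The same bound holds simultaneously for all modifications of one $h_k$.
\end{proposition}

\begin{proof}
We may assume $\eta=\im z>0$. Put $\xi=n^{-\tau/5+\epsilon}$ with $\epsilon>0$ small. We first prove the deterministic implication
\begin{equation}\label{stab}
|\Delta|_\infty\le\Gamma^{-1}\ \text{ and }\ |D|_\infty\le\xi\quad\Longrightarrow\quad|\Delta|_\infty\le n^{o(1)}\xi^{1/2}.
\end{equation}
Under its hypothesis, $|G|_\infty\le C$. The entry $y_b=(\beta JG)_{ab}$ does not depend on $a$. For $a\notin T$, the equation $(A-z)G=I$ reads
\[
y_b=\delta_{ab}+zG_{ab}+(\cC[G]G)_{ab}-D_{ab}.
\]
Average this over $a\notin T$. We have $\sum_a|\cC[G]_{ae}|\le CK$ by \eqref{p2}, and $\frac{1+|z|}n\sum_e|G_{eb}|\le Cn^{-\tau/2}$ by the Ward identity. It follows that $|y_b|\le C\xi$.

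Put $g=\frac1n\Tr G$, $\widehat m=-1/(z+g)$, $\widehat M=(B-z-g)^{-1}$ and $\Sigma=\cC[G]-gI$. Since $|g-m|\le C/\Gamma$, we have
\[
|\widehat m|\le1+o(1),\qquad\|\widehat M-M\|\le C|g-m|,\qquad\|\widehat M\|_{\rm row}\le n^{o(1)}.
\]
Let $\Lambda=|G-\widehat M|_\infty\le C/\Gamma$, and let $\Lambda_o$ be the maximum of $|G_{cf}|$ over distinct $c,f\notin T$. Note that $p(a,a;c,c)=n^{-1}+O(n^{-2})$ for $c\notin T\cup\{a\}$. Together with \eqref{p1} and \eqref{p2}, this gives
\[
|\Sigma_{aa}|\le C\omega,\qquad|\Sigma_{ab}|\le\theta\Lambda_o+C\omega\ \ (a\ne b),\qquad\|\Sigma\|_{\rm row}\le CK(\Lambda+\omega).
\]
Now use the identity
\[
G-\widehat M=\widehat M\Sigma\widehat M+\widehat M\big(\Sigma(G-\widehat M)-D-\beta JG\big).
\]
Its entries with distinct indices outside $T$ give $\Lambda_o\le(\theta+o(1))\Lambda_o+n^{o(1)}(\Lambda^2+\xi)$. Its general entries give $\Lambda\le n^{o(1)}(\Lambda_o+\Lambda^2+\xi)$. Since $\Lambda\le C/\Gamma$, we conclude that $\Lambda\le n^{o(1)}\xi$. Taking traces, $|g-\widehat m|\le n^{o(1)}\xi$. Moreover,
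\[
(g-m)(g-1/m)=(z+g)(g-\widehat m).
\]
If $\eta\ge10$, then $|g-1/m|\ge|z+g|/2$. If $\eta\le10$, then $|g-1/m|\ge\im m$, so \eqref{mfact} gives $|g-m|\le C(|g-1/m|+n^{-1/4})$. In both cases $|g-m|\le n^{o(1)}\xi^{1/2}$, which proves \eqref{stab}.

At $\eta=n$ we have $|\Delta|_\infty\le2/n$. Suppose the proposition holds for $\eta\ge\eta'$. By \eqref{mono}, $|G|_\infty\prec\Gamma$ for $\eta\ge\max(\eta'/\Gamma,n^{-1+\tau})$. Apply Lemma~\ref{lem-D} on a net of polynomial size. With probability $1-O(n^{-N})$ we get $|D|_\infty\le\xi$ on the whole of this larger range. Then \eqref{stab} and continuity in $\eta$ extend the proposition to that range. Boundedly many steps reach $n^{-1+\tau}$. The last assertion follows from \eqref{modif}.
\end{proof}

\subsection{Edge observables}

An \emph{edge observable} is a function
\[
\Phi(A)=\mathsf f\Big(\Tr\varphi_1\big(n^{2/3}(A-2)\big),\dots,\Tr\varphi_r\big(n^{2/3}(A-2)\big)\Big),
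\]
where $\mathsf f$ and all its derivatives are bounded, and $\varphi_j'\in C_c^\infty(\R)$. Let $\nabla_{ab}$ be the derivative in the direction $\frac12(e_ae_b^T+e_be_a^T)$, so that $\partial_k=\sum_{a,b}(P_k)_{ab}\nabla_{ab}$. By \eqref{HS},
\begin{equation}\label{dPhi}
\nabla_{ab}\Phi=\sum_j\Phi_j\int G_{ab}(2+n^{-2/3}w)\,\nu_j(dw),\qquad\nu_j=\nu_{\varphi_j'},
\end{equation}
where the $\Phi_j$ are again edge observables. In \eqref{dPhi} and its derivatives, the region $|\im w|<n^{-1/12}$ contributes $O(n^{-N})$ for every $N$, and we always discard it.

Suppose $\|B\|\le1/2$ and $\beta=0$. On the remaining region, Proposition~\ref{prop-local} gives $G=(B-I)^{-1}+O_\prec(\psi)$ entrywise. The main term does not depend on $w$, and $\nu_j(\mathbb C)=0$. Hence, also after a modification,
\begin{equation}\label{dsmall}
\nabla_{a_1b_1}\cdots\nabla_{a_lb_l}\Phi\prec\psi\qquad(l\ge1).
\end{equation}

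\subsection{Products with an odd index}

Let $\bx\in[n]^{2d}$. A position $r$ is \emph{odd} in $\bx$ if $x_r\notin T$ and the value $x_r$ occurs an odd number of times in $\bx$. We call $\bx$ odd if it has an odd position. We write $\bx^{r\to c}$ for $\bx$ with its $r$-th coordinate replaced by $c$.

Attach to each position $s$ a number $m_s$ with $|m_s|\le1$ and a symmetric matrix $M_s$. Assume that $\|M_s\|_{\rm row}\le n^{o(1)}$ and that $M_s$ agrees with $m_sI$ outside $T\times T$. For $U:[n]^{2d}\to\mathbb C$ and $r\ne s$, define
\[
\cC_{rs}U(\bx)=\sum_{c,f}p(x_r,x_s;c,f)\,U(\bx^{r\to c,s\to f}),\qquad
\cL_rU(\bx)=m_r\sum_{s\ne r}\sum_e(M_s)_{x_se}\,\cC_{rs}U(\bx^{s\to e}).
\]

\begin{lemma}\label{lem-max}
Suppose $|U(\bx)-\cL_rU(\bx)|\le\epsilon_n$ whenever $r$ is odd in $\bx$. Then, for all such $r,\bx$ and all $s\ne r$,
\[
|U(\bx)|+|\cC_{rs}U(\bx)|\le n^{o(1)}\big(\epsilon_n+\omega\|U\|_\infty\big).
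\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the maximum of $|\cC_{rs}U(\bx)|$ over all $r,s,\bx$ with $x_r\ne x_s$. Only pairs $c\ne f$ occur in such a sum. By \eqref{p1}, the pairs with $c\in T\cup\{x_1,\dots,x_{2d}\}$ or $f\in T$ have total weight $O(\omega)$. For the other pairs, $r$ is odd in $\bx^{r\to c,s\to f}$, and the hypothesis gives
\[
|U(\bx^{r\to c,s\to f})|\le\epsilon_n+\Theta+\|U\|_\infty\sum_{s'\ne r,s}\sum_e|(M_{s'})_{x_{s'}e}|\,\rho(c,e).
\]
The total weight is at most $\theta$, and $\sum_{c,f}p(x_r,x_s;c,f)\rho(c,e)\le2K/n$. Therefore $\Theta\le\theta\Theta+\epsilon_n+n^{o(1)}\omega\|U\|_\infty$, so $\Theta$ satisfies the asserted bound.

Now let $r$ be odd in $\bx$, and argue by induction on the multiplicity of $a=x_r$. If $x_s\ne a$, then $(M_s)_{x_sa}=0$, so the $s$-th term of $\cL_rU(\bx)$ is at most $n^{o(1)}\Theta$. If $x_s=a$, that term equals $m_rm_s\cC_{rs}U(\bx)$, and
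\[
\cC_{rs}U(\bx)=\sum_cp(a,a;c,c)\,U(\bx^{r\to c,s\to c}).
\]
The value $c=a$ has weight at most $2/n$. For $c\ne a$ the multiplicity of $a$ has dropped by two, and the induction hypothesis applies.
\end{proof}

\begin{proposition}\label{prop-odd}
Let $z_1,\dots,z_d$ be regular with $n^{-1+\tau}\le|\im z_j|\le1$. Let $\Phi=1$; if $T=\emptyset$ and $\beta=0$, we also allow any edge observable $\Phi$. Put
\[
U_{\mathbf z}(\bx)=\E\Big[\Phi\prod_{j=1}^d\Delta_{x_{2j-1}x_{2j}}(z_j)\Big].
\]
\begin{enumerate}
\item[(a)] For odd $\bx$, we have $U_{\mathbf z}(\bx)\prec\omega\psi^{d-2}$.
\item[(b)] Let $T=\emptyset$, $\beta=0$ and $d=2$. Let $\mathbf z,\mathbf z'$ be two such pairs whose points are within $O(n^{-2/3})$ of $2$. Then $U_{\mathbf z}(\bx)-U_{\mathbf z'}(\bx)\prec\psi/n$ for odd $\bx$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $U_{\mathbf z}(\bx)$ a term of degree $d$, and an odd term if $\bx$ is odd. We show by induction on $i\ge0$ that, for all $d$ and $\Phi$, odd terms of degree $d$ are $O_\prec(\psi^d\zeta_i)$, where
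\[
\zeta_i=\omega\psi^{-2}+\psi^i.
\]
The case $i=0$ is Proposition~\ref{prop-local}, and a large $i$ gives (a).

Assume the claim for $i$. Attach $m(z_j)$ and $M(z_j)$ to the positions $2j-1$ and $2j$. By symmetry it suffices to treat the case where position $1$ is odd. Put $a=x_1$, $b=x_2$ and $\Psi=\Phi\prod_{j\ge2}\Delta_{x_{2j-1}x_{2j}}(z_j)$, so that $\Psi\prec\psi^{d-1}$.

At $z=z_1$ we have $\Delta=M\big((\cC[G]-m)G-D-\beta JG\big)$. For $a\notin T$, row $a$ of $\cC[M]-mI$ has absolute sum $O(K\omega)$, by \eqref{p1} and \eqref{p2}. With $y_b=\beta\sum_cG_{cb}$ we obtain
\begin{equation}\label{Rdef}
\Delta_{ab}+my_b=R_{ab}+O_\prec(\omega),\qquad R=m\big(\cC[\Delta]M+\cC[\Delta]\Delta-D\big).
\end{equation}
We claim that
\begin{equation}\label{onestep}
\E[R_{ab}\Psi]=\cL_1U_{\mathbf z}(\bx)+O_\prec\big(\omega\psi^{d-2}+\psi^{d+1}\zeta_i\big).
\end{equation}
Expand $\E[D_{ab}\Psi]$ by \eqref{expand}. The remainder is negligible for large $l_*$. Substitute $G=M+\Delta$ everywhere; in particular,
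\[
\partial_k\Delta=-MP_kM-MP_k\Delta-\Delta P_kM-\Delta P_k\Delta.
\]
The terms fall into three groups.

\emph{Group 1.} Take $m(\cC[\Delta]M)_{ab}\Psi$, and the terms of order $l=1$ in which $\Delta_{cb}$ multiplies an entry of $MP_k\Delta$ or $\Delta P_kM$. Since $\sum_kv_k(P_k)_{ac}(P_k)_{ef}=p(a,e;c,f)$, their expectations add up to exactly $\cL_1U_{\mathbf z}(\bx)$.

\emph{Group 2.} Take the terms of order $l=1$ that contain $M_{cb}$ or an entry of $MP_kM$. The blocks of $M$ have size $n^{o(1)}$, so these terms vanish for all but $n^{o(1)}$ values of $k$. Those containing both factors contribute $O_\prec(\psi^{d-2}/n)$. The others contribute $O_\prec(\psi^{d-1}/n)$.

\emph{Group 3.} Take everything else, including $(\cC[\Delta]\Delta)_{ab}=\sum_{k\ni a}v_k(\Delta P_k\Delta)_{cb}$. For each $k\ni a$ we get a combination of terms of various degrees $d'$, integrated against the measures in \eqref{dPhi}. The coefficients of the terms of degree $d'$ have total mass
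\begin{equation}\label{mass}
\prec n^{-1}\psi^{d+1-d'}.
\end{equation}
Indeed, the terms with coefficient $v_k$ have degree $d+1$, except those produced by the $M$ part of \eqref{dPhi}. The latter have degree $d$ and an extra factor $\int m\,d\nu_j=O(n^{-1/3})=O(\psi)$. A term of order $l\ge2$ has degree $d'\ge d-1-l$, and \eqref{mom} applies with $n^{-\delta(l-1)}\le\psi^{10(l-1)}\le\psi^{l+2}$.

By \eqref{mass}, the $k$ with $c\in T\cup\{x_1,\dots,x_{2d}\}$ contribute $O_\prec(\omega\psi^{d+1})$. For every other $k$, all the terms are odd. To see this, count the occurrences of $a$ and $c$ together. The count is odd in $G_{cb}\Psi$. Each insertion of $P_k$ adds a pair of indices which is $\{a,c\}$ or is disjoint from it. Replacing a factor $G_{ef}$ by a nonzero $M_{ef}$ removes two equal indices or two indices in $T$. So the count stays odd, and one of $a,c$ occurs an odd number of times. By the induction hypothesis and \eqref{mass}, these $k$ contribute $O_\prec(\psi^{d+1}\zeta_i)$. This proves \eqref{onestep}.

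If $\beta\ne0$, we must also bound $\E[y_b\Psi]$. Summing \eqref{Rdef} over the rows outside $T$ and solving for $y_b$ gives
\[
my_b=\frac{mn\beta}{1+m\beta(n-|T|)}\Big(\frac1n\sum_{a'\notin T}R_{a'b}+O_\prec(\omega)\Big).
\]
The prefactor is at most $2/|\im m|\le C$ in modulus, because now $|\re z_1|\le2-\kappa$. For all but $O(1)$ values of $a'$, position $1$ is odd in $\bx^{1\to a'}$ and \eqref{onestep} applies. For the remaining values use $R_{a'b}\prec1$. Finally, $\frac1n\sum_{a'}|\cL_1U_{\mathbf z}(\bx^{1\to a'})|\prec\psi^d/n$ by \eqref{p2}. Hence $\E[my_b\Psi]$ is bounded by the error in \eqref{onestep}.

We have shown that $U_{\mathbf z}-\cL_rU_{\mathbf z}\prec\psi^d\zeta_{i+1}$ at every odd position $r$. Since $\|U_{\mathbf z}\|_\infty\prec\psi^d$, Lemma~\ref{lem-max} completes the induction and proves (a).

For (b), repeat the computation with $\omega=1/n$, using (a) in Group 3. Every error is now $O_\prec(\psi/n)$, except the part of Group 2 with both factors, which we keep. At an odd position $r$ this gives
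\[
U_{\mathbf z}(\bx)=\sum_{s\ne r}m_rm_s\,\cC_{rs}U_{\mathbf z}(\bx)+m(z_1)^2m(z_2)^2\,\E[A^\circ_{x_1x_2}A^\circ_{x_3x_4}]\,\E\Phi+O_\prec(\psi/n).
\]
The covariance here is $O(1/n)$, and the last application of Lemma~\ref{lem-max} also gave $\cC_{rs}U_{\mathbf z}(\bx)\prec1/n$. So each $m=-1+O(n^{-1/3})$ may be replaced by $-1$. The middle term then does not depend on $\mathbf z$, and it cancels in $U_{\mathbf z}-U_{\mathbf z'}$. Apply Lemma~\ref{lem-max} to this difference, with $m_s=-1$ and $M_s=-I$.
\end{proof}

\subsection{Interpolation}

Let $\cQ$ be the set of quadruples $(a,b,c,d)$ of distinct indices outside $T$ with $S(a,b)=S(c,d)$. Then $|\cQ|\le Kn^2$, and each index belongs to at most $4Kn$ quadruples.

\begin{lemma}\label{lem-int}
Let $F$ be smooth with bounded derivatives. For $0<t<1$,
\[
\frac d{dt}\E F(A_t)=-\frac1{2n}\sum_{\cQ}\E\nabla_{ab}\nabla_{cd}F+O\Big(Kn\omega\max_{a,b,c,d}|\E\nabla_{ab}\nabla_{cd}F|\Big)-\mathcal R,
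\]
where $\mathcal R=\frac1{2(1-t)}\sum_{k\in I_n\setminus L}\big(\E[h_k\partial_kF]-v_k\E\partial_k^2F\big)$.
\end{lemma}

\begin{proof}
By the chain rule and Gaussian integration by parts, the derivative equals
\[
\frac12\sum_{a,b,c,d}\Big(\frac{\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{n+1}-\frac{\one_{S(a,b)=S(c,d)\notin L}}n\Big)\E\nabla_{ab}\nabla_{cd}F-\mathcal R.
\]
Only quadruples with $S(a,b)=S(c,d)$ contribute. Of these, $O(Kn^2\omega)$ have $a=b$, $c=d$, or an index in $T$. By (C2), each of the others either lies in $\cQ$ or has $\{a,b\}=\{c,d\}$. In the last case the coefficient is $O(n^{-2})$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Finite variance}

\begin{proof}[Proof of Theorem~\ref{thm-gen}(a)]
Assume $\Var(X)=1$ and fix a large $u$. Let $N$ run over the powers of $2$, and put $w_k=|S_k^{(N)}|$. Then $\sum w_k=N^2$, and $w_k\le N$ by (C2). Define
\[
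R_N=\frac1N\sum_kw_k\one_{X_k^2>N},\qquad Z_N=\frac1{N^2}\sum_kw_kX_k^2\one_{u^2<X_k^2\le N}.
\]
Summing geometric series,
\[
\sum_N\E R_N=\sum_NN\,\PP(X^2>N)\le2\E X^2,\qquad\sum_N\Var Z_N\le\sum_N\frac{\E[X^4\one_{X^2\le N}]}N\le2\E X^2.
\]
So almost surely $R_N\to0$ and $Z_N\to\E[X^2\one_{|X|>u}]$.

For $N/2<n\le N$, let $H_n'$ and $H_n''$ be the patterned matrices generated by $X_k\one_{X_k^2\le N}$ and $X_k\one_{|X_k|\le u}$. Then $\operatorname{rank}(H_n^S-H_n')\le NR_N=o(n)$. For large $n$, \eqref{HW} gives
\[
d_{BL}\big(\widehat\mu(H_n'/\sqrt n),\widehat\mu(H_n''/\sqrt n)\big)^2\le4Z_N.
\]
By Theorem~\ref{thm-QZ}, $\widehat\mu(H_n''/\sqrt n)$ converges almost surely to the semi-circular law of variance $\Var(X\one_{|X|\le u})$. Letting $u\to\infty$ along the integers, we get $\widehat\mu(H_n'/\sqrt n)\to\gamma_{sc}$. The rank inequality transfers this to $H_n^S$.

Conversely, assume $\widehat\mu(H_n^S/\sqrt n)\to\gamma_{sc}$ almost surely. Then $H_n^S/\sqrt n$ is the sum of a symmetric matrix of norm at most $3$ and one of rank $o(n)$. Define $X_k^*$ by keeping $X_k$ if $|X_k|>u$, and otherwise resampling it independently from the law of $X$ given $|X|\le u$. The family $(X_k^*)$ has the same law as $(X_k)$. Hence the rescaled matrix generated by $X_k-X_k^*$ has at most $o(n)$ eigenvalues outside $[-6,6]$.

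The variables $X_k-X_k^*$ are i.i.d.\ and bounded, so Theorem~\ref{thm-QZ} forces their variance to be at most $9$. This variance equals
\[
\E\big[(X-X')^2\one_{|X|,|X'|\le u}\big]\big/\PP(|X|\le u),
\]
where $X'$ is an independent copy of $X$. Letting $u\to\infty$ shows that $\Var(X)<\infty$. The first part and scaling then give $\Var(X)=1$, since a constant $X$ would give the limit $\delta_0$.
\end{proof}

\subsection{Conditioning on the large entries}\label{sec-cond}

From now on (C4) and (C5) hold. Given $\delta\in(0,1/2)$, put
\[
s_n=n^{1/2-\delta},\qquad\pi_n=\PP(|X|>s_n),\qquad L=\{k\in I_n:|X_k|>s_n\}.
\]
Let $\mu$ and $\sigma^2$ be the mean and variance of $X$ given $|X|\le s_n$, and put $Y_k=(X_k-\mu)/\sigma$. Then
\begin{equation}\label{decomp}
\frac{H_n^S}{\sigma\sqrt n}=B+\beta J+\frac1{\sqrt n}\sum_{k\in I_n\setminus L}Y_kP_k,\qquad B=\frac1{\sqrt n}\sum_{k\in L}Y_kP_k,\qquad\beta=\frac\mu{\sigma\sqrt n}.
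\end{equation}
Conditionally on $L$ and $(X_k)_{k\in L}$, the other $Y_k$ are i.i.d., centered, of variance one, and bounded by $3s_n$.

Call $k,k'\in I_n$ adjacent if $V_k\cap V_{k'}\ne\emptyset$. Each $k$ has at most $Kn$ neighbors. Therefore
\begin{equation}\label{cluster}
\PP(L\text{ contains a connected set of }j\text{ elements})\le n^2(jKn)^{j-1}\pi_n^j.
\end{equation}
If $|T|\le n^{1-\delta}$ and every component of $L$ has at most $\log n$ elements, then \eqref{decomp} is conditionally $\delta$-admissible.

\subsection{The edge}\label{sec-edge}

\begin{proof}[Proof of Theorem~\ref{thm-gen}(b)]
Since $|I_n|\ge n^2/K$, the hypothesis gives $\PP(|X|>s)\le s^{-4+o(1)}$. Take $\delta=1/400$, so that $\pi_n\le n^{-2+4\delta+o(1)}$. With probability tending to one, $|T|\le n^{5\delta}$, the sets $V_k$ with $k\in L$ are disjoint, and $\max_{k\in I_n}|X_k|\le\sqrt n/3$. These follow from Markov's inequality, \eqref{cluster} and the hypothesis, respectively. We condition on such a configuration of large entries. Then $\|B\|\le1/2$.

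The tail bound shows that $\|\beta J\|$ and $|\sigma-1|$ are at most $n^{-1+4\delta}=o(n^{-2/3})$. So it suffices to treat
\[
A=B+n^{-1/2}\sum_{k\in I_n\setminus L}Y_kP_k.
\]
For $k\notin L$ the tail bound also gives $\E|Y_k|^3\le C$ and $\E Y_k^4\le n^{o(1)}$. We show in three steps that
\begin{equation}\label{edgegoal}
\E\Phi(A)-\E\Phi(W)\to0\qquad\text{for every edge observable }\Phi.
\end{equation}

\emph{Passing to bounded entries.} Let $(Y_k')_{k\in I_n}$ be new i.i.d.\ two-valued variables with the same first three moments as the $Y_k$, $k\notin L$. Their values are the roots of $x^2-\E[Y_k^3]x-1$, so they are uniformly bounded. Replace $Y_k$ by $Y_k'$ for one $k\notin L$ at a time. Every intermediate matrix is $\delta$-admissible. By Taylor's formula and \eqref{dsmall} with $\tau=\delta$, one replacement changes $\E\Phi$ by $O_\prec(n^{-2-\delta/10})$. The total change is $o(1)$.

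\emph{Removing $B$.} The matrix is now $\frac12$-admissible, so we may take $\tau=1/4$ and $\psi=n^{-1/40}$. Condition on $(Y_k')_{k\in L}$, and move $B$ along the segment to $n^{-1/2}\sum_{k\in L}Y_k'P_k$. Its norm stays at most $1/2$, and at most $|T|$ entries change. By \eqref{dsmall}, $\E\Phi$ changes by $O_\prec(|T|\psi)=O_\prec(n^{-1/80})$.

\emph{Removing the pattern.} We are left with $A_0=n^{-1/2}\sum_{k\in I_n}Y_k'P_k$, for which $T=\emptyset$ and $\beta=0$. Apply Lemma~\ref{lem-int} with $F=\Phi$. Its middle term is $O_\prec(\psi)$ by \eqref{dsmall}. By \eqref{dPhi},
\begin{equation}\label{second}
\nabla_{ab}\nabla_{cd}\Phi=\sum_{i,j}\Phi_{ij}\int G_{ab}\,d\nu_i\int G_{cd}\,d\nu_j-\frac12\sum_j\Phi_j\int(G_{ac}G_{bd}+G_{ad}G_{bc})\,d\nu_j.
\end{equation}
On $\cQ$ the four indices are distinct, so the expectation of \eqref{second} consists of integrals of odd terms of degree two. The measures have total mass zero. Thus Proposition~\ref{prop-odd}(b) bounds this expectation by $O_\prec(\psi/n)$, and the first term in Lemma~\ref{lem-int} is $O_\prec(\psi)$.

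By \eqref{cum} with $l_*=2$ and \eqref{dsmall},
\[
\mathcal R\prec n^{-3/2}\sum_{k\in I_n}|\E\partial_k^3\Phi|+\psi.
\]
At most $n$ of the $P_k$ have a nonzero diagonal, and they contribute $O_\prec(n^{-1/2})$. For any other $k$, the indices in a term of $\partial_k^3\Phi$ form three two-element sets, any two of which are equal or disjoint. Hence some index occurs an odd number of times. Writing $G=mI+\Delta$ and using Proposition~\ref{prop-odd}(a), we get $\E\partial_k^3\Phi\prec1/(n\psi)$. So $\mathcal R\prec\psi$. Integrating over $0<t<1$ proves \eqref{edgegoal}.

Finally, fix $s_1,\dots,s_r\in\R$ and $\epsilon>0$. Choose smooth $\varphi_j$ with $\one_{[s_j+\epsilon,\infty)}\le\varphi_j\le\one_{(s_j,\infty)}$. Let $\mathsf f(x)=\prod_j\mathsf f_j(x_j)$, where $\mathsf f_j:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,j-1]$, and vanishes on $[j,\infty)$. With $\xi_j=n^{2/3}(\lambda_j-2)$,
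\[
\one\{\xi_j\le s_j\text{ for all }j\le r\}\le\Phi\le\one\{\xi_j<s_j+\epsilon\text{ for all }j\le r\}.
\]
For the GOE, the vector $(\xi_j)_{j\le r}$ converges in law \cite{RRV}. By \eqref{edgegoal}, it has the same limit for $A$.
\end{proof}

\subsection{The bulk}\label{sec-bulk}

\begin{proof}[Proof of Theorem~\ref{thm-gen}(c)]
Take $\delta=\varepsilon/(10+2\varepsilon)$, so that $s_n^{2+\varepsilon}=n^{1+3\delta}$. Then $\pi_n\le Cn^{-1-3\delta}$ and $\sigma=1+O(s_n^{-\varepsilon})$. Use Chernoff's bound for $|L|$, and \eqref{cluster} with $j=\lfloor\log n\rfloor$. They show that \eqref{decomp} is conditionally $\delta$-admissible outside an event of probability $O(n^{-N})$, for every $N$. We work with this matrix $A=A_0$.

\emph{Short intervals.} We may assume $\tau\le\min(\delta,1/4)$. Put $\eta=n^{-1+\tau/2}$ and $g=\frac1n\Tr G$. By Proposition~\ref{prop-local} and the Borel--Cantelli lemma, almost surely $g-m\to0$ uniformly on $|\re z|\le2-\kappa/2$, $\eta\le\im z\le1$. On this region $\widehat\mu(A)([x-y,x+y])\le2y\im g(x+iy)\le Cy$.

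The convolution of $\one_{\mathcal J}$ with the Poisson kernel at height $\eta$ differs from $\one_{\mathcal J}$ at $x$ by at most $C\eta/(\eta+\operatorname{dist}(x,\partial\mathcal J))$. A dyadic decomposition therefore gives
\[
\widehat\mu(A)(\mathcal J)=\frac1\pi\int_{\mathcal J}\im g(x+i\eta)\,dx+O(\eta\log n)=(1+o(1))\gamma_{sc}(\mathcal J)
\]
for all $\mathcal J\subset[-2+\kappa/2,2-\kappa/2]$ of length at least $n^{-1+\tau}/2$. Since $\sigma\to1$, part (a) of Theorem~\ref{thm-bulk} follows.

\emph{Adding a Gaussian component.} Fix $E$ and $r$, and put $E_n=E/\sigma$. We may also assume $\max_{k\in I_n}|X_k|\le n^{r+2}$. Indeed, this fails with probability $o(n^{-r})$, while $|N_O|\le Cn^r$. Let $F$ be a finite product of factors $\Tr\varphi_j(n(A-E_n))$ with $\varphi_j\in C_c^\infty(\R)$. We claim that
\begin{equation}\label{bulkder}
\frac d{dt}\E F(A_t)\prec n^{1-\delta/200}.
\end{equation}
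Proposition~\ref{prop-local} with arbitrarily small $\tau$, together with \eqref{mono}, gives
\begin{equation}\label{micro}
\sup_{|w|\le C,\ w\notin\R}|\im w|\,|G(E_n+w/n)|_\infty\prec1,
\end{equation}
also after a modification. In particular, $O_\prec(1)$ eigenvalues lie within $C/n$ of $E_n$. By \eqref{HS},
\[
\nabla_{ab}\Tr\varphi(n(A-E_n))=\int G_{ab}(E_n+w/n)\,\nu_{\varphi'}(dw).
\]
So $F$ and all its derivatives are $O_\prec(1)$. By \eqref{cum} and \eqref{mom}, the last two terms in Lemma~\ref{lem-int} are $O_\prec(n^{1-\delta})$.

The derivative $\nabla_{ab}\nabla_{cd}F$ has the form \eqref{second}, with $G=G(E_n+w/n)$ and with coefficients $O_\prec(1)$ that do not depend on $a,b,c,d$. Take $\tau=\delta/20$, so that $\psi=n^{-\delta/200}$. For \eqref{bulkder} it suffices to prove
\begin{equation}\label{quad}
\E\Big|\sum_{\cQ}G_{ab}(z)G_{cd}(z')\Big|\prec\frac{n^2\psi}{|\im w\,\im w'|},\qquad z=E_n+\frac wn,\quad z'=E_n+\frac{w'}n,
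\end{equation}
for bounded $w,w'$, and the same for the other two pairings of $a,b,c,d$. The argument below applies to all three.

Put $\eta_0=n^{-1+\tau}$, $\eta_1=n^{-1+2\tau}$ and $z_j=E_n+i\eta_j$. Let $(\bu_i)$ be a real orthonormal eigenbasis of $A_t$, and let $\mathcal N=\{i:|\lambda_i-E_n|\le\eta_1\}$. The local law gives $|\mathcal N|\prec n^{2\tau}$. Define
\[
G^{\mathcal N}(z)=\sum_{i\in\mathcal N}\Big(\frac1{\lambda_i-z}-\frac1{\lambda_i-z_0}\Big)\bu_i\bu_i^T.
\]
For distinct $a,b\notin T$,
\begin{equation}\label{near}
|G_{ab}(z)-G^{\mathcal N}_{ab}(z)|\le|G_{ab}(z_0)|+C\eta_0\sum_i\frac{|\bu_i(a)\bu_i(b)|}{|\lambda_i-z_1|^2}\prec\psi+\frac{\eta_0}{\eta_1}\prec\psi.
\end{equation}
Put $Q_{i_1i_2i_3i_4}=\sum_{\bx\in\cQ}\prod_{s=1}^4\bu_{i_s}(x_s)$. The eigenvalues of $\im G(z_1)$ are positive, and those indexed by $\mathcal N$ are at least $1/(2\eta_1)$. Hence
\[
\max_{\mathcal N^4}Q^2\le(2\eta_1)^4\sum_{\bx,\mathbf y\in\cQ}\ \prod_{s=1}^4\im G_{x_sy_s}(z_1).
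\]
At most $n^{3+o(1)}$ pairs $\bx,\mathbf y$ share an index. For every other pair, $2i\im G_{x_sy_s}(z_1)=\Delta_{x_sy_s}(z_1)-\Delta_{x_sy_s}(\bar z_1)$, and Proposition~\ref{prop-odd}(a) bounds the expected product by $O_\prec(\omega)$. Thus $\E\max_{\mathcal N^4}Q^2\prec n^{8\tau-\delta}=n^{-12\tau}$. The coefficients in $G^{\mathcal N}(z)$ are at most $2n/|\im w|$, so
\[
\E\Big|\sum_{\cQ}G^{\mathcal N}_{ab}(z)G^{\mathcal N}_{cd}(z')\Big|\prec\frac{n^{2+4\tau-6\tau}}{|\im w\,\im w'|}.
\]
With \eqref{micro} and \eqref{near}, this proves \eqref{quad}, and hence \eqref{bulkder}.

Put $t_*=n^{-1+\delta/400}$, and let $O$ be a tensor product of functions in $C_c^\infty(\R)$. By inclusion--exclusion, $N_O(\,\cdot\,;E_n,\rho_{sc}(E))$ is a linear combination of functions $F$ as above. Therefore
\begin{equation}\label{short}
\E N_O(A_0;E_n,\rho_{sc}(E))-\E N_O(A_{t_*};E_n,\rho_{sc}(E))\to0.
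\end{equation}

\emph{Identifying the limit.} Write $A_{t_*}=V+\sqrt tW_0$ with $t=t_*n/(n+1)$. The matrix $V/\sqrt{1-t_*}$ is admissible, and $\|V\|\le n^C$. By Proposition~\ref{prop-local} there is a small $c_1>0$ such that, with probability $1-O(n^{-N})$,
\[
|m_V(z)-m(z)|\le n^{-c_1}\qquad\text{for }|\re z-E_n|\le n^{-1/10},\ \ n^{-1+\delta/800}\le\im z\le10.
\]
On this event Theorem~\ref{thm-LSY} applies conditionally on $V$. Moreover, for small $\eta>0$, the map $\zeta\mapsto m_V(E_n+i\eta+t\zeta)$ sends the closed disc of radius $2n^{-c_1}$ about $m(E_n+i0)$ into itself. Its fixed point is $m_t(E_n+i\eta)$. After decreasing $c_1$, we get $\rho_t=\rho_{sc}(E)+O(n^{-c_1})$ and $\sigma=1+O(n^{-c_1})$.

By \eqref{micro}, changing the last argument of $N_O$ by $O(n^{-c_1})$ changes $N_O$ by $O_\prec(n^{-c_1})$. Also
\[
N_O(H_n^S/\sqrt n;E,\rho_{sc}(E))=N_O(A_0;E_n,\sigma\rho_{sc}(E)).
\]
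So \eqref{short} and Theorem~\ref{thm-LSY} give part (b) of Theorem~\ref{thm-bulk} for tensor products. In particular, the correlation measures have bounded mass on compact sets. Uniform approximation then gives the result for all $O\in C_c(\R^r)$.
\end{proof}

\subsection{The Helson case}

\begin{proof}[Proof of Theorems~\ref{thm-global} and \ref{thm-bulk}]
The map $S(x,y)=xy$ satisfies (C1) and (C2). The divisor bound gives (C4), and hence (C3). If $a<b$, a value common to rows $a$ and $b$ is at most $an$ and is a multiple of $\operatorname{lcm}(a,b)\ge2a$. So (C5) holds with $\theta=1/2$, and Theorem~\ref{thm-gen} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-edge}]
By \eqref{ford} and the slow variation of $\ell$, condition (i) is equivalent to $|I_n|\PP(|X|>\epsilon\sqrt n)\to0$, for any one fixed $\epsilon>0$. Thus (i) implies (iii) by Theorem~\ref{thm-gen}(b). Clearly (iii) implies (ii).

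Assume (ii). Since $n\PP(X^2>n)\to0$, with probability tending to one all diagonal entries of $H_n$ are at most $\sqrt n$ in modulus. On this event, the test vectors $(e_a\pm e_b)/\sqrt2$ give $\lambda_1(H_n)\ge|H_n(a,b)|-\sqrt n$ for $a\ne b$. Hence $\PP(\max_{k\in I_n}|X_k|>4\sqrt n)\to0$. By independence $|I_n|\PP(|X|>4\sqrt n)\to0$, which is (i).

We turn to the almost sure statements. Fix an integer $q\ge2$ and $\epsilon>0$. By \eqref{ford} and Fubini's theorem,
\begin{equation}\label{series}
\E[X^4/\ell(|X|)]<\infty\iff\sum_j|I_{q^j}|\,\PP(|X|>\epsilon q^{j/2})<\infty.
\end{equation}
Suppose the expectation is infinite. By \eqref{ford}, we can choose $q$ so large that $|I_{q^j}|\ge2|I_{q^{j-1}}|$ for all large $j$. The events $\{|X_k|>\epsilon q^{j/2}\}$, with $j\ge1$ and $k\in I_{q^j}\setminus I_{q^{j-1}}$, are independent, and their probabilities have infinite sum. So infinitely many of them occur. Since $\|H_n\|\ge\max_{k\in I_n}|X_k|$ and $\epsilon$ is arbitrarily large, $\limsup\|H_n\|/\sqrt n=\infty$ almost surely.

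Suppose the expectation is finite. Then (i) holds for $X$ and $-X$, so $\|H_n\|/\sqrt n\to2$ in probability. By \eqref{series}, $\max_{k\in I_n}|X_k|=o(\sqrt n)$ almost surely. Take $\delta=1/400$, and let $H_n'$ be generated by the variables $X_k\one_{|X_k|\le s_n}$. The bound \eqref{cluster} with $j=3$ is $n^{-2+12\delta+o(1)}$, which is summable. So almost surely, for large $n$, every component of $L$ has at most two elements, and
\[
\|H_n-H_n'\|\le2\max_{k\in I_n}|X_k|=o(\sqrt n).
\]
In particular, the median of $\|H_n'\|/\sqrt n$ tends to $2$. The function $x\mapsto\|\sum x_kP_k\|$ is convex and $\sqrt K$-Lipschitz. Talagrand's inequality for convex Lipschitz functions of independent bounded variables \cite[Theorem 6.6]{Tal} gives
\[
\PP\big(\big|\|H_n'\|-\operatorname{Med}\|H_n'\|\big|>\epsilon\sqrt n\big)\le4\exp\big(-\epsilon^2n^{2\delta}/(16K)\big).
\]
This is summable, so $\|H_n\|/\sqrt n\to2$ almost surely.
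\end{proof}

\section{Examples for some specific maps}\label{sec-ex}

Qiu and Zhen also treated the maps $S_\alpha(x,y)=x^2+y^2+\alpha xy$, for bounded $X$. All three parts of Theorem~\ref{thm-gen} apply to them.

\begin{proposition}
For $\alpha\ge0$ with $\alpha\ne2$, the map $S_\alpha$ satisfies {\rm(C1)--(C5)}.
\end{proposition}

\begin{proof}
Conditions (C1) and (C2) are clear, and (C4) implies (C3). If $\alpha$ is irrational, then $S_\alpha(x,y)$ determines $\{x,y\}$, which gives (C4) and (C5). If $\alpha=p/q$, then
\[
4q^2S_\alpha(x,y)=(2qx+py)^2+(4q^2-p^2)y^2.
\]
For nonzero integers $k_1,k_2,k_3$, the equation $k_1u^2+k_2v^2=k_3$ has $O_\epsilon((|k_1k_2k_3|N)^\epsilon)$ solutions with $1\le u,v\le N$ \cite[Lemma 3.5]{VW}. This gives (C4). For $a\ne b$, the equation $S_\alpha(c,a)=S_\alpha(f,b)$ becomes
\[
(2qc+pa)^2-(2qf+pb)^2=(4q^2-p^2)(b^2-a^2)\ne0.
\]
It has $n^{o(1)}$ solutions $(c,f)$, which gives (C5).
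\end{proof}

Finally, we show that (C5) cannot be omitted from Theorem~\ref{thm-gen}(b). Let $\iota$ exchange $2i-1$ and $2i$ for every $i$, and let $S(x,y)$ be the orbit of $\{x,y\}$ under $\iota$. Then (C1)--(C4) hold. For standard Gaussian $X$ and even $n$, the matrix $H_n^S$ is orthogonally equivalent to $(Z+Z')\oplus(Z-Z')$, where $Z,Z'$ are independent Gaussian Wigner matrices of size $n/2$. The two summands are independent. Let $F_1$ be the Tracy--Widom distribution function. Along even $n$, the probability that $\lambda_1(H_n^S/\sqrt n)\le2$ therefore tends to $F_1(0)^2$, which differs from $F_1(0)$.

\end{document}
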